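# Exact minimax regret and continuous contexts in Best-of-Both-Worlds linear contextual bandits with paid observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits with $K$ arms and dimension $d$, in which each observed loss costs $c$. We prove that the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \big(cKd\min\{d,\log K\}\big)^{1/3}T^{2/3}+\sqrt{dT\log K}\Big\}\Big)$$
for all values of the parameters, with absolute constants. One anytime algorithm attains this rate against oblivious adversaries, and adapts to the whole distribution of gaps in stochastic environments. Its regret is logarithmic under a positive minimum gap. Under a margin condition with exponent $\alpha$, which covers continuous contexts, it has the optimal order $T^{2/(3+\alpha)}$. Corruption contributes an additive term with no factor $\log T$.

## 1. Introduction

Bandit algorithms are often deployed where the best decision depends on side information and feedback has to be bought. A recommender, for example, must tailor its choice to each user, and can ask for only so many ratings. It also rarely knows whether preferences are stable. Anonymous (2026) combined these three features in the model of linear contextual bandits with paid observations, and stated a Best-of-Both-Worlds (BoBW) theorem for it. The leading term of its adversarial bound is
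$$\big(cKd^2\lambda_{\min}^{-2}\log K\big)^{1/3}T^{2/3},$$
where $\lambda_{\min}$ is the smallest eigenvalue of the context covariance. Its stochastic bound scales as $\Delta_{\min}^{-2}\log T$, where $\Delta_{\min}$ is the smallest gap over all contexts.

That paper leaves two questions open. What is the minimax regret as a function of all the parameters? Can a BoBW algorithm beat $T^{2/3}$ for continuous contexts, where usually $\Delta_{\min}=0$? We answer both, with the same access to the context distribution.

The minimax rate changes form at $d\approx\log K$. Below this threshold the factor $\log K$ of exponential weights is suboptimal, and a new regularizer replaces it by $d$. Above the threshold it is unavoidable. For continuous contexts with the usual margin exponent $\alpha=1$, we obtain regret of order $\sqrt T$ and show that no algorithm does better. In particular, polylogarithmic regret is impossible there.

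### 1.1. Detailed literature review

**Linear contextual bandits.** Our estimator follows Neu & Olkhovskaya (2020). Representing a policy by its mean features is an idea used by Hanna et al. (2023) and van Erven et al. (2025). Goldenshluger & Zeevi (2013) studied margin conditions under ordinary bandit feedback. Our lower bound uses blocks of dimension about $\log K$, as do Li et al. (2019), and a covering argument in the spirit of channel resolvability (Han & Verdú, 1993). Codes and likelihood-ratio bounds are also combined in arXiv:2612.09742, for a single shared parameter.

**Bandits with paid observations.** Seldin et al. (2014) introduced the non-contextual problem and determined its regret up to a logarithmic factor. The closest work to ours is Baudry et al. (2026), who assume exact knowledge of the context distribution. They obtain adversarial regret $(cKd)^{1/3}T^{2/3}$ up to logarithmic factors, and give $(cKd)^{1/3}T^{2/3}$ as a lower-bound benchmark. Their stochastic guarantees require a positive minimum gap, and involve either the smallest context probability or extra logarithms of $T$. Non-uniform observation rates go back to Avner et al. (2012); see also Rouyer & Seldin (2020). Bubeck et al. (2018) combined entropy with a log-barrier.

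**Best-of-Both-Worlds.** Kuroki et al. (2024) and Kato & Ito (2025) treat linear contextual bandits with free feedback, the latter under margin conditions. Tsuchiya & Ito (2024) treat paid observations without contexts. We follow instead the testing approach of Bubeck & Slivkins (2012) and Auer & Chiang (2016), with restarts around a candidate as in Dann et al. (2023).

## 2. Problem Definition

**Interaction protocol.** There are $K\ge2$ arms and a known price $c>0$. The horizon $T$ is unknown. In round $t$ the learner sees an independent context $X_t\sim\mathcal D$ in $\mathbb R^d$. It plays $A_t$, selects $O_t\subseteq[K]$, pays $\ell_t(X_t,A_t)+c|O_t|$, and sees $\ell_t(X_t,a)$ for $a\in O_t$.

**Assumptions.** Contexts are bounded, and we rescale them so that $\|X\|\le1$. Losses lie in $[-1,1]$. The matrix $\Sigma=\mathbb E[XX^\top]$ has a known smallest eigenvalue $\lambda>0$, necessarily at most $1/d$. The learner may draw independent samples from $\mathcal D$ using a simulator.

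**Regimes.** Given the past, $X_t$ and the learner's randomization, $\ell_t(X_t,a)$ has mean $\langle X_t,\theta_{t,a}\rangle$. The sequence $\theta_t=(\theta_{t,a})_a$ is fixed in advance. For such families we write $\|\vartheta\|=\max_a\|\vartheta_a\|_2$.

- In the *adversarial regime* the sequence is arbitrary. Noise is allowed but not required.
- In the *corrupted stochastic regime*, $\sum_t\|\theta_t-\theta\|\le C$ for some $\theta$ whose mean losses lie in $[-1,1]$.
- The *stochastic regime* is the case $C=0$.

The regret is
$$R_T=\max_{\pi:\mathbb R^d\to[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))+c|O_t|\big).$$

**Additional definitions.** Let $g_\vartheta(x)$ be the second smallest minus the smallest of the $K$ numbers $\langle x,\vartheta_a\rangle$. Then $|g_\vartheta-g_{\vartheta'}|\le2\|\vartheta-\vartheta'\|$. The *gap profile* is $F(u)=\mathbb P(g_\theta(X)<u)$. Put
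$$L=\ln(2K),\quad m=\min\{d,L\},\quad \bar c=\max\{c,1\},\quad v=\frac{d+L}{\lambda},\quad\Gamma=\bar cKv,$$
$$B(n)=\min\big\{n,\ (cKdm)^{1/3}n^{2/3}+\sqrt{dLn}\big\}.$$
The ratio $B(n)/\sqrt n$ is nondecreasing. The ratio $B(n)/n$ is nonincreasing, so $B$ is subadditive. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

## 3. Algorithm

The algorithm alternates between a minimax routine, Base, and an *audit*. During an audit it plays a fixed policy and buys just enough feedback to check that policy.

**Estimation of the linear losses.** The *floored covariance* of a sample is its empirical second-moment matrix with all eigenvalues below $\lambda$ raised to $\lambda$. In round $t$, let $\widehat\Sigma_t$ be the floored covariance of $\lceil9t^4/\lambda^4\rceil$ fresh simulated contexts, and let $Z_t=\widehat\Sigma_t^{-1}X_t$. To *query arm $a$ at rate $p$* is to toss a fresh coin of bias $p$, observe the arm on heads, and form
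$$\xi_{t,a}=\mathbf 1\{\text{heads}\}\,Z_t\,\ell_t(X_t,a)/p .$$

**Sampling distribution.** Base$(n)$ lasts $n$ rounds. If $B(n)=n$, it plays arbitrarily and observes nothing. Otherwise it draws $M_0$ simulated contexts, where $M_0$ is a polynomial in $n,K,d,1/\lambda$ chosen in Appendix B. Let $\widehat{\mathbb E}$ denote the average over these contexts, and let $H$ be their floored covariance. For a randomized policy $q$, define
$$\mu_a(q)=\widehat{\mathbb E}\big[q(a|x)H^{-1/2}x\big],\qquad\rho=\sqrt d/K,\qquad f(r)=r-\rho\ln(1+r/\rho),$$
$$\Psi(q)=\beta\sum_af(\|\mu_a(q)\|)+\frac1\eta\widehat{\mathbb E}\sum_aq(a|x)\ln q(a|x).$$
Base uses Follow-the-Regularized-Leader (FTRL): $q_t$ minimizes $\Psi(q)+\sum_{s<t}\widehat{\mathbb E}\sum_aq(a|x)\hat\ell_s(x,a)$, where $s$ ranges over the current run. On the sample, the optimality conditions read
$$q_t(a|x)\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s(x,a)-\eta\beta\frac{\langle H^{-1/2}x,\mu_a(q_t)\rangle}{\|\mu_a(q_t)\|+\rho}\Big).\tag{1}$$
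This formula extends $q_t$ to every context, and Base draws $A_t\sim q_t(\cdot|X_t)$.

**Observation probabilities.** Let $p=\min\{1,(dm/(c^2K^2n))^{1/3}\}$. Base queries arm $a$ at rate $p_{t,a}$, chosen as follows.

- If $d\ge L$, set $\beta=0$ and $p_{t,a}=p_0=p$.
- If $d<L$, set $\beta=\sqrt{nd/p}$, $p_0=1$ and $p_{t,a}=\min\{1,p(1+\|\mu_a(q_t)\|/\rho)\}$.

In both cases $\eta=\sqrt{Lp_0/(dn)}$. An arm is *light* if $p_{t,a}<p_0$, and *heavy* otherwise. Writing $\|z\|_H^2=z^\top Hz$, set
$$\hat\ell_t(x,a)=\begin{cases}\langle x,\xi_{t,a}\rangle\,\mathbf 1\{\|Z_t\|_H\le\beta p/2\}&\text{if $a$ is light},\\ \langle x,\xi_{t,a}\rangle\text{ clipped to }[-1/\eta,1/\eta]&\text{if $a$ is heavy}.\end{cases}$$

**Stages and precision.** A stage has a budget $b$. It runs Base twice, and the first run produces a candidate $\hat\theta$. A clock $s$ counts the rounds completed since the start of the second run. A precision $\varepsilon$ equals $1$ when the clock starts.

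A round is *ambiguous* if $g_{\hat\theta}(X_t)<6\varepsilon$. After $\lceil\Gamma/\varepsilon^3\rceil$ ambiguous rounds at precision $\varepsilon$, the precision is halved. The rounds spent at one precision form a *level*. A precision is *affordable* if $\Gamma/\varepsilon^2\le b/100$, so that
$$\sum_{\varepsilon\text{ affordable}}\Gamma/\varepsilon^2\le b/75.\tag{2}$$

**Algorithm 1.** Set $b=1$ and $\kappa=10^4$. Repeat the following stage.

1. Let $n$ be the least integer with $B(n)\ge b$, and let $\nu=\min\{1,b/(cKn)\}$. Initialize the *bill* $W=b$ and the spending $U=0$.
2. Run Base$(n)$, and separately query every arm at rate $\nu$. Let $\hat\theta_a$ be the average of these separate estimates, projected onto the ball of radius $\lambda^{-1/2}$. Let $\hat\pi(x)\in\arg\min_a\langle x,\hat\theta_a\rangle$.
3. Run Base$(n)$ afresh, again with separate queries at rate $\nu$, while updating the clock and precision. Let $\tilde\theta$ be the average of these estimates. If $\|\tilde\theta-\hat\theta\|>\varepsilon$, go to step 5.
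4. *(Audit.)* Set $D_a=0$ for all $a$, and repeat:
   - Put $G_a=\varepsilon^2s^2-\|D_a\|^2$ and $p_a=\kappa vs/G_a$.
   - If $\varepsilon$ is not affordable, or some $p_a>1$, or $U>2\kappa W$, go to step 5.
   - Play $\hat\pi(X_t)$ and query each arm $a$ at rate $p_a$.
   - Add $\xi_{t,a}-\hat\theta_a$ to $D_a$, add $\bar c\sum_ap_a$ to $U$, and add $(\Gamma/\varepsilon^2)\ln(1+1/s)$ to $W$.
   - Update the clock and precision. If the precision changes, reset every $D_a$ to $0$.
5. Set $b\leftarrow2W$.

Note that $b\le n$ and $B(n)\le2b$. Appendix C.1 shows that $G_a$ is always positive.

**Computation.** A round of Base solves one convex program of polynomial size, which we assume is solved exactly. All other work, including the number of simulator calls, is polynomial in $T,K,d,1/\lambda$.

## 4. Regret Analysis

**Theorem 4.1.** *In the adversarial regime, Algorithm 1 satisfies $R_T\lesssim B(T)$ for every $T$.*

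*In the corrupted stochastic regime, for every $\Delta\in(0,1]$ such that $T\Delta^3F(\Delta)\le\Gamma$, it also satisfies*
$$R_T\lesssim S+B(C/\Delta),\qquad S:=\sum_{u\in\{\Delta,2\Delta,4\Delta,\dots\}}\frac{\Gamma}{u^2}\ln\Big(2+\frac{Tu^3F(u)}{\Gamma}\Big).$$

**Corollary 4.2.**

(a) *If $g_\theta(X)\ge\Delta$ almost surely, where $\Delta\in(0,1]$, then*
$$R_T\lesssim\frac{\Gamma}{\Delta^2}\ln\Big(2+\frac{T\Delta^3}{\Gamma}\Big)+B(C/\Delta).$$

(b) *Suppose that $F(u)\le Mu^\alpha$ for all $u>0$, and that $MT\ge\Gamma$. With $\Delta=(\Gamma/(MT))^{1/(3+\alpha)}$,*
$$R_T\lesssim(1+\alpha)\,\Gamma^{\frac{1+\alpha}{3+\alpha}}(MT)^{\frac2{3+\alpha}}+B(C/\Delta).$$

For (a), use $F(\Delta)=0$ and $F\le1$. For (b), the term $u=2^j\Delta$ of $S$ is at most $4^{-j}\Gamma\Delta^{-2}\ln(2+2^{j(3+\alpha)})$. The algorithm knows none of $C,\Delta,M,\alpha$.

**Theorem 4.3.** *The following hold for every learner, even one that knows $\mathcal D$.*

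(a) *For all $K\ge2$, $d,T\ge1$ and $c>0$, some noiseless adversarial instance has $R_T\gtrsim B(T)$.*

(b) *Let $\alpha>0$ and $T\ge8^{3+\alpha}cK$. Some stochastic instance with $d=2$, $\lambda\gtrsim1$ and $F(u)\le(8u)^\alpha$ has*
$$R_T\gtrsim(cK)^{\frac{1+\alpha}{3+\alpha}}T^{\frac2{3+\alpha}}.$$
*For $\alpha=1$, the contexts can be uniform on a fixed segment.*

The first bound of Theorem 4.1 is therefore optimal up to an absolute constant, over all instances with losses in $[-1,1]$. It does not depend on $\lambda$. Since $\lambda\le1/d$, it improves the leading term of Anonymous (2026) by a factor of order at least $d$. It also settles the logarithmic factors left by Baudry et al. (2026), and shows that the benchmark $(cKd)^{1/3}T^{2/3}$ is unattainable when $d$ and $K$ both grow.

For fixed $d,\lambda,\alpha$ and $c\ge1$, Corollary 4.2(b) is optimal in $T$ and $c$, and optimal in $K$ up to a logarithm. Corollary 4.2(a) keeps the single logarithm of Anonymous (2026), and removes both $T$ and $\lambda$ from the corruption term. Its coefficient is nearly linear in $K$, whereas that manuscript states $\sqrt{K\log K}$. The latter dependence cannot hold (Appendix D.4).

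**Proof of Theorem 4.1.** Lemma A.1 lets us treat the estimates as unbiased, at the price of adding $2$ to the regret and replacing $C$ by $C'=C+1$. The proof rests on three properties of a stage, established in Appendix C.

**Lemma 4.4.** *Condition on the history at the start of a stage with budget $b$. Let $W$ be its bill when it ends or round $T$ is completed.*

(i) *Its expected regret against any fixed policy, costs included, is $O(\mathbb EW)$.*

*In the corrupted stochastic regime, take $\Delta$ as in Theorem 4.1. Put $b_*=A(\Gamma/\Delta^2+B(C'/\Delta))$ for a large absolute constant $A$.*

(ii) *We have $W\le b+48^2S+Y$, where $Y\ge0$ and $\mathbb EY\le\frac b{75}\big(3+\ln(1+\frac{C'}{\Delta n})\big)$.*

(iii) *If $b\ge b_*$, then $n\ge AC'/\Delta$, and the stage lasts through round $T$ with probability at least $7/8$.*

By (i), it suffices to bound the expected sum of the bills. Each bill is at least twice the previous one.

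*Adversarial regime.* A stage with $n\le T$ has
$$W\le b+\tfrac b{100}\ln(T/n)\le B(n)\sqrt{T/n}\le B(T).$$
A stage with $n>T$ is the last one, and has $W=b\le2B(T)$. The bills therefore sum to at most $4B(T)$.

*Corrupted stochastic regime.* Call a stage small if $b<b_*$, and large otherwise. In a small stage,
$$\frac{C'}{\Delta n}\le\max\Big\{1,\frac{B(C'/\Delta)^2}{B(n)^2}\Big\}\le\Big(\frac{b_*}b\Big)^2,$$
so $\mathbb EY\lesssim\sqrt{bb_*}$. Budgets at least double, so the expected sum of $Y$ over small stages is $O(b_*)$. By (ii), the last small bill has expectation $O(b_*+S)$. The same then holds for the sum of the small bills and for the first large budget.

In a large stage $\mathbb EY\le b/16$. By (ii) and (iii), the next budget, taken to be zero if there is no next stage, has conditional expectation at most
$$2(b/8+b/16)+O(S)\le b/2+O(S).$$
The expected number of large stages is at most $8/7$. Summing this recursion bounds the expected sum of large budgets by $O(b_*+S)$, and (ii) gives the same bound for their bills. Finally, $b_*\lesssim S+B(C/\Delta)$, because $B(C'/\Delta)\le B(C/\Delta)+1/\Delta$ and $S\gtrsim\Gamma/\Delta^2$. ∎

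## 5. Discussion

The worst-case regret of this model is now known up to an absolute constant, and attaining it is compatible with adapting to gaps, margins and corruption. Two limitations remain. The stochastic coefficient $\Gamma$ depends on $\lambda$, and we do not claim that it is optimal in $d$, in $\lambda$, or for $c<1$. Also, the algorithm uses a large polynomial number of simulator calls. We do not know whether the same guarantees hold without a simulator.

## Appendix A. Technical tools

Besides the inequalities of Hoeffding, Bernstein, Pinsker and Ville, we use three standard results.

**FTRL** (Lattimore & Szepesvári, 2020, Ch. 28). For linear losses and a convex regularizer $\Psi$ that is differentiable at the iterates, with Bregman divergence $D_\Psi$,
$$\sum_t\langle q_t-q,\hat\ell_t\rangle\le\Psi(q)-\min\Psi+\sum_t\big[\langle q_t-q_{t+1},\hat\ell_t\rangle-D_\Psi(q_{t+1},q_t)\big].\tag{3}$$

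**Online gradient descent** (Zinkevich, 2003). Consider convex losses on the unit ball with gradients of norm at most $G$. Projected gradient descent from the origin with step $1/(G\sqrt n)$ has regret at most $G\sqrt n$ on every sequence of length at most $n$.

**VC inequality** (Vershynin, 2018, Ch. 8). For a class of sets of VC dimension $V$, the expected largest deviation between probabilities and frequencies in $N$ independent samples is $O(\sqrt{V/N})$.

**Lemma A.1.** *There is a deterministic sequence $\theta'_t$ with $\sum_t\|\theta'_t-\theta_t\|\le1$ such that, given the past and for any predictable rate $p$,*
$$\mathbb E\xi_{t,a}=\theta'_{t,a},\qquad\mathbb EZ_tZ_t^\top\preceq2\Sigma^{-1},\qquad\mathbb E\xi_{t,a}\xi_{t,a}^\top\preceq\frac{2\Sigma^{-1}}p,\qquad\|\xi_{t,a}\|\le\frac1{\lambda p}.$$

*Proof.* Flooring is the Frobenius projection onto the convex set $\{M\succeq\lambda I\}$, which contains $\Sigma$. So a floored covariance of $N$ samples has mean squared Frobenius error at most $1/N$. Hence $E_t=\widehat\Sigma_t^{-1}-\Sigma^{-1}$ satisfies $(\mathbb E\|E_t\|^2)^{1/2}\le1/(3t^2)$.

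The mean of $\xi_{t,a}$ is $\theta'_{t,a}=\theta_{t,a}+\mathbb E[E_t]\Sigma\theta_{t,a}$. Moreover $\|\Sigma\theta_{t,a}\|=\|\mathbb E[X\langle X,\theta_{t,a}\rangle]\|\le1$. This gives the bound on the total bias.

Since $\Sigma\preceq I$, every $w$ satisfies $\|\Sigma^{1/2}\widehat\Sigma_t^{-1}w\|\le(1+\|E_t\|)\|\Sigma^{-1/2}w\|$. Thus $\mathbb E\langle w,Z_t\rangle^2\le(4/3)^2w^\top\Sigma^{-1}w$. The remaining claims follow from $|\ell_t|\le1$ and $\|Z_t\|\le1/\lambda$. ∎

In Lemma 4.4 and Appendices B and C, regret is measured with $\theta'_t$, and we drop the prime. Thus $\sum_t\|\theta_t-\theta\|\le C'$.

## Appendix B. Analysis of Base

**Lemma B.1.** *Over any fixed initial part of a run of Base$(n)$, the expected regret, costs included, is $O(B(n))$ against any policy $\pi$ fixed before the run.*

*Proof.* The case $B(n)=n$ is immediate, so assume $B(n)<n$.

*Cost.* Since $\widehat{\mathbb E}xx^\top\preceq H$, every $q$ satisfies
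$$\sum_a\|\mu_a(q)\|\le\widehat{\mathbb E}\|H^{-1/2}x\|\le\sqrt d.\tag{4}$$
Therefore $\sum_ap_{t,a}\le2Kp$, and the expected cost is at most $2cKpn\le2B(n)$.

Next we condition on the simulated sample and bound the regret under $\widehat{\mathbb E}$. Put $\chi=\operatorname{tr}(H\Sigma^{-1})$. Lemma A.1 gives
$$\mathbb E\|Z_t\|_H^2\le2\chi,\qquad\mathbb E\langle x,\xi_{t,a}\rangle^2\le2x^\top\Sigma^{-1}x/p_{t,a},$$
and we have $\widehat{\mathbb E}\,x^\top\Sigma^{-1}x\le\chi$.

Since $0\le f(r)\le r$, the penalty in (3) is at most $\beta\sqrt d+L/\eta$. The divergence $D_\Psi$ is a sum over arms of two nonnegative terms, one from $f$ and one from the entropy. We keep the first for light arms and the second for heavy arms.

*Light arms.* The Hessian of $f(\|\cdot\|)$ at a point of norm $r$ has eigenvalues $\rho/(r+\rho)^2$ and $1/(r+\rho)$. It therefore dominates $\rho(r+\rho)^{-2}I$. With $y=\|\mu'-\mu\|/(\|\mu\|+\rho)$, the Bregman divergence from $\mu$ to $\mu'$ is at least
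$$\rho\int_0^1\frac{(1-\tau)y^2}{(1+\tau y)^2}\,d\tau=\rho\,(y-\ln(1+y)).$$
For a light arm, $(\|\mu_a(q_t)\|+\rho)/\rho=p_{t,a}/p$. Define
$$z=\frac{p_{t,a}\|\xi_{t,a}\|_H}{\beta p}\mathbf 1\{\|Z_t\|_H\le\beta p/2\}\le\frac12 .$$
The arm's contribution to the bracket in (3) is at most
$$\beta\rho\sup_{y\ge0}\big(zy-y+\ln(1+y)\big)=\beta\rho\,(-z-\ln(1-z))\le\beta\rho z^2 .$$
Since $\mathbb Ez^2\le2\chi p_{t,a}/(\beta p)^2$, the light arms together contribute at most $4\chi\sqrt d/(\beta p)$ per round in expectation.

Truncation shifts the mean of $H^{1/2}\xi_{t,a}$ by at most $2\mathbb E\|Z_t\|_H^2/(\beta p)\le4\chi/(\beta p)$. Applying (4) to $q_t$ and to $\pi$, this bias costs at most $8\chi\sqrt d/(\beta p)$ per round.

*Heavy arms.* We have $|\eta\hat\ell_t|\le1$, and $e^{-y}-1+y\le y^2$ for $|y|\le1$. So a heavy arm contributes at most $\eta\widehat{\mathbb E}[q_t(a|x)\langle x,\xi_{t,a}\rangle^2]$ to the bracket. Clipping moves a number $y$ by at most $\eta y^2$. Summed over heavy arms, the bracket, the bias under $q_t$ and the bias under $\pi$ are thus each at most $2\eta\chi/p_0$ per round in expectation.

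*Sum.* If $M_0\ge\lambda^{-2}$, then $\mathbb E\chi\le d+\sqrt d/(\lambda\sqrt{M_0})\le2d$. The expected regret under $\widehat{\mathbb E}$ is therefore at most
$$\mathbf 1\{d<L\}\Big(\beta\sqrt d+\frac{24nd^{3/2}}{\beta p}\Big)+\frac L\eta+\frac{12\eta nd}{p_0}\lesssim\sqrt{\frac{dmn}p}+\sqrt{dLn}\lesssim B(n).$$

*From the sample to $\mathcal D$.* By (1), $q_t$ is a softmax of scores of the form
$$-\eta\Big(\langle x,w_a\rangle+\sum_{s\le n}\operatorname{clip}\langle x,w_{s,a}\rangle\Big),$$
where all the vectors have norm at most $(n+\beta)/(\lambda p)$. This class does not depend on the sample, and it has $(n+1)Kd$ parameters. The function $\sum_aq(a|x)\langle x,\theta_{t,a}\rangle$ is bounded by $2$ and is Lipschitz in those parameters.

The parameter radius and the Lipschitz constant are polynomial in $n,K,d,1/\lambda$, because $B(n)<n$ implies $c\le n$. Hoeffding's inequality and a union bound over a net then give a polynomial $M_0$ for which the expected uniform deviation between $\widehat{\mathbb E}$ and $\mathbb E_{\mathcal D}$ is at most $1/n$. The sample loss of $\pi$ is unbiased. Passing to $\mathcal D$ thus adds at most $1$ to the regret. ∎

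## Appendix C. Proof of Lemma 4.4

### C.1. One round of the audit

Fix an arm and omit its index. Suppose $G>0$ and the round is played, so that $p\le1$. Put
$$\zeta=\xi-\hat\theta,\qquad h=\frac{\varepsilon^2s}G,\qquad w=-\frac{2\langle D,\zeta\rangle+\|\zeta\|^2}G.$$
Then $p=\kappa vh/\varepsilon^2$ and $1/s\le h\le1/\kappa$. Before any change of precision, the new value $G'$ satisfies $G'/G\ge1+2h+w$.

Lemma A.1 and $\|\hat\theta\|\le\lambda^{-1/2}$ give
$$\|\zeta\|\le\frac2{\lambda p},\qquad\mathbb E\|\zeta\|^2\le\frac{6d}{\lambda p},\qquad\mathbb E\langle D,\zeta\rangle^2\le\frac{6\|D\|^2}{\lambda p}.$$
Substitute $1/(\lambda p)=G/(\kappa(d+L)s)$, and use $\|D\|\le\varepsilon s$ and $G\le\varepsilon^2s^2$. This yields $\|\zeta\|^2/G\le1/(\kappa L)$ and
$$|w|\le\frac5{\kappa L},\qquad\frac{\mathbb E\|\zeta\|^2}G\le\frac{6h}\kappa,\qquad\mathbb Ew^2\le\frac{49h}{\kappa L}.\tag{5}$$
In particular $G'>0$. By induction, in every environment,
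$$\|D_a\|<\varepsilon s\quad\text{throughout the audited part of a level, including its end.}\tag{6}$$

### C.2. Proof of (i)

The separate queries cost at most $2b$ in expectation. If no audit is possible, because $\Gamma>b$ or the horizon comes too early, Lemma B.1 proves the claim. Otherwise, the audit's expected cost is at most $\mathbb EU\le2\kappa\mathbb EW+\bar cK\lesssim\mathbb EW$.

Lemma B.1 handles the first run. Condition on that run, and define the linear functional
$$\phi(\vartheta)=\mathbb E_x\langle x,\vartheta_{\hat\pi(x)}-\vartheta_{\pi(x)}\rangle .$$
Let $\bar\theta$ be the average of $\theta_t$ over the second run. Let $I$ indicate that at least one audit round is played. Apply Lemma B.1 with the better of the comparators $\pi$ and $\hat\pi$. The second run's regret against $\pi$ is at most
$$O(b)+n\min\{0,\phi(\bar\theta)\}\le O(b)+n\,\mathbb E[I\phi(\tilde\theta)]+n\,\mathbb E|\phi(\tilde\theta-\bar\theta)|.$$

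Each separate estimate has $\mathbb E\phi(\xi_t)^2\le8d/\nu$. The last term is therefore at most
$$\sqrt{8dn/\nu}\lesssim\sqrt{dn}+n\sqrt{cKd/b}\lesssim b.$$
When $B(n)<n$, the final step follows from $B(n)\le2b$. When $B(n)=n$, it follows from $n\le2b$ and $\Gamma\le b$.

By unbiasedness and bounded optional stopping, the audit's expected regret without costs is $\mathbb E\sum_{t\in\text{audit}}\phi(\xi_t)$. It remains to bound $\mathbb E[I\phi(n\tilde\theta+\sum_{t\in\text{audit}}\xi_t)]$.

Let $\bar s$ be the final clock and $\varepsilon_i$ the precision during clock round $i$. On $\{I=1\}$, write
$$n\tilde\theta+\sum_{t\in\text{audit}}\xi_t=\bar s\hat\theta+V .$$
Here $V$ is $n(\tilde\theta-\hat\theta)$ plus the final values of $D$ in the audited levels. The test in step 3 and (6) give
$$\|V\|\le\sum_{i\le n}\varepsilon_i+\sum_{\varepsilon}\varepsilon\,s_{\rm end}(\varepsilon)\le3\sum_{i\le\bar s}\varepsilon_i,$$
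where $s_{\rm end}(\varepsilon)$ is the clock at the end of level $\varepsilon$. The second inequality holds because the precisions of the levels ending at or after round $i$ sum to at most $2\varepsilon_i$.

Where $\pi(x)\ne\hat\pi(x)$, we have $\langle x,\hat\theta_{\hat\pi(x)}-\hat\theta_{\pi(x)}\rangle\le-g_{\hat\theta}(x)$. Other contexts contribute nothing to $\phi$. Hence
$$\phi(\bar s\hat\theta+V)\le\sum_{i\le\bar s}\mathbb E_x\big(6\varepsilon_i-g_{\hat\theta}(x)\big)_+\le\sum_{i\le\bar s}6\varepsilon_i\,\mathbb P_x\big(g_{\hat\theta}(x)<6\varepsilon_i\big).$$
On $\{I=1\}$ all these precisions are affordable. We may therefore drop $I$ and sum over the played rounds with affordable precision, which is a predictable condition. In expectation, each probability can then be replaced by the indicator that the round is ambiguous. By (2), the result is at most
$$\sum_{\varepsilon\text{ affordable}}6\varepsilon\lceil\Gamma/\varepsilon^3\rceil\le b.\qquad∎$$

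### C.3. Proof of (ii)

Suppose the audited part of level $\varepsilon$ starts at clock $s_0\ge n$ and lasts $\tau$ rounds. Put $\Lambda_\varepsilon=\ln(1+\tau/s_0)$, or $\Lambda_\varepsilon=0$ if there is no audited part. Then
$$W=b+\sum_{\varepsilon\text{ affordable}}\Gamma\Lambda_\varepsilon/\varepsilon^2.$$
Let $u=u(\varepsilon)$ be the least element of $\{\Delta,2\Delta,\dots\}$ that is at least $24\varepsilon$, and let $Q=2+Tu^3F(u)/\Gamma$. We claim that every affordable $\varepsilon$ satisfies
$$\mathbb E\big(\Lambda_\varepsilon-\mathbf 1\{24\varepsilon>\Delta\}\ln Q\big)_+\le3+\ln\Big(1+\frac{C'}{\Delta n}\Big).\tag{7}$$
For $24\varepsilon>\Delta$, the map $\varepsilon\mapsto u$ is injective and $u<48\varepsilon$. The subtracted terms therefore contribute at most $48^2S$ to $W$, and (2) and (7) give (ii).

For $\varepsilon=1$ we have $F(u)=1$ and $n\ge b\ge\Gamma$, so $\Lambda_1\le\ln Q$. For $\varepsilon<1$, condition on the first run and put $\delta=\|\hat\theta-\theta\|$.

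*Case $\delta\le u/4$.* A round that is ambiguous at precision $2\varepsilon$ has $g_\theta(X_t)<12\varepsilon+2\delta\le u$. By Markov's inequality, level $\varepsilon$ begins by clock $s$ with probability at most $8s\varepsilon^3F(u)/\Gamma$. Taking $s=Te^{-y}/Q$ gives
$$\mathbb P(\Lambda_\varepsilon>\ln Q+y)\le e^{-y}\qquad(y\ge0).$$
Thus $\mathbb E(\Lambda_\varepsilon-\ln Q)_+\le1$. If $24\varepsilon\le\Delta$, then $u=\Delta$ and $Q\le3$. So (7) holds in both situations.

*Case $\delta>u/4$.* Now $\delta>\max\{6\varepsilon,\Delta/4\}$. Choose an arm $a$ and a unit vector $z$ with $\langle z,\theta_a-\hat\theta_a\rangle=\delta$. Condition on the history at clock $s_0$. Optional stopping and (6), applied to the final value of $D_a$, give
$$\delta\,\mathbb E\tau-C'\le\mathbb E\langle z,D_a\rangle\le\varepsilon(s_0+\mathbb E\tau).$$
Hence $\mathbb E\tau\le s_0/5+5C'/\Delta$. Jensen's inequality gives $\mathbb E\Lambda_\varepsilon\le\ln(6/5+5C'/(\Delta n))$, which implies (7). ∎

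### C.4. Proof of (iii)

We have $B(n)\ge A\,B(C'/\Delta)\ge B(AC'/\Delta)$, so $n\ge AC'/\Delta$. Also $n\ge b\ge A\Gamma/\Delta^2$. Let $\varepsilon_*$ be the power of $1/2$ in $(\Delta/32,\Delta/16]$. For large $A$, it is affordable and
$$2e^2C'\le\varepsilon_*n,\qquad e^2\kappa v\le\varepsilon_*^2n.\tag{8}$$

*The estimates are accurate.* We have $\nu n\ge b/(\bar cK)$. The projection of a separate estimate on a unit vector has variance at most $2/(\lambda\nu)$ and magnitude at most $1/(\lambda\nu)$. Apply Bernstein's inequality to all arms and to a $1/2$-net of the sphere with at most $5^d$ points.

With probability at least $0.99$, both averages are then within $O(\sqrt{\Gamma/b}+\Gamma/b)$ of their means. These means are within $C'/n$ of $\theta$. Projection does not increase the error, since $\|\theta\|\le\lambda^{-1/2}$. For large $A$, both $\hat\theta$ and $\tilde\theta$ are thus within $\varepsilon_*/8$ of $\theta$.

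*The precision stays at least $\varepsilon_*$.* Given this accuracy, leaving level $\varepsilon_*$ requires at least $\Gamma/\varepsilon_*^3$ contexts with $g_\theta<\Delta$. That has probability at most $TF(\Delta)\varepsilon_*^3/\Gamma\le16^{-3}$. Outside these two failure events, the test in step 3 passes and the precision remains affordable.

*The other stopping conditions do not occur.* Condition on $\|\hat\theta-\theta\|\le\varepsilon_*/8$. Fix an arm and a level $\varepsilon\ge\varepsilon_*$ whose audited part starts at clock $s_0$. In the notation of C.1, put $\omega=2\varepsilon s\|\theta_t-\theta\|/G$. By (5) and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathbb Ew\ge-\frac h4-\frac{6h}\kappa-\omega,\qquad\ln\frac{G'}G\ge2h-8h^2+w-2w^2.$$
Let $\gamma=5L$. Using $|w-2w^2|\le2|w|$ and $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E(G'/G)^{-\gamma}\le\exp\Big(-\gamma\big[2h-8h^2+\mathbb Ew-(2+4\gamma)\mathbb Ew^2\big]\Big)\le e^{-\gamma(h-\omega)}.$$
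So $(G_s/G_{s_0})^{-\gamma}\exp\big(\gamma\sum_{s_0\le i<s}(h_i-\omega_i)\big)$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound over arms and levels. Outside an event of probability
$$K\sum_{j\ge0}e^{-5L(1+j\ln2)}\le1/256,$$
every arm satisfies, throughout every such level,
$$\ln\frac{G_s}{G_{s_0}}\ge\sum_{s_0\le i<s}(h_i-\omega_i)-1-\ln\frac\varepsilon{\varepsilon_*}.\tag{9}$$

We show by induction that $G_s\ge e^{-2}\varepsilon\varepsilon_*ns$. This holds at $s_0$, where $G_{s_0}=\varepsilon^2s_0^2$. If it holds before $s$, then $\sum_i\omega_i\le2e^2C'/(\varepsilon_*n)\le1$ by (8). Since $\sum_ih_i\ge\ln(s/s_0)$, inequality (9) gives it at $s$. By (8) again, $p_a\le1$ throughout.

Finally, (9) and $G_s\le\varepsilon^2s^2$ give
$$\sum_ih_i\le2\ln(s/s_0)+2+\ln(\varepsilon/\varepsilon_*).$$
Multiply by $\bar c\kappa v/\varepsilon^2$ and sum over arms and levels. At all times,
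$$U\le2\kappa(W-b)+3\kappa\Gamma/\varepsilon_*^2\le2\kappa W.$$
The three failure probabilities sum to less than $1/8$. ∎

## Appendix D. Proof of Theorem 4.3

For part (a), we draw mean parameters from a prior and then draw $\theta_t$ independently over time with those means. The losses $\langle x,\theta_{t,a}\rangle$ are noiseless and equal to $\pm1$. We bound the average regret against the policy that is optimal for the means. Some fixed sequence then has at least that regret against its own best policy.

Both the loss part and the cost part of this average regret are nonnegative. Let $O$ be the total number of observations. Let $\pi_t$ be the learner's map from contexts to actions in round $t$, given its history and internal randomness.

### D.1. Basis contexts

Let contexts be uniform on $e_1,\dots,e_d$, and let the coordinates of $\theta_{t,a}$ be independent signs. Independently for each context $j$, with probability $1/2$ all arms have mean zero. Otherwise one uniformly chosen arm has mean $-\varepsilon$ and the rest have mean zero, where $\varepsilon\le1/2$.

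Fix $j$ and $t$. Let $P_0$ and $P_a$ be the laws of the history when context $j$ has no special arm and special arm $a$, respectively. Put $h_j=K^{-1}\sum_aP_a(\pi_t(e_j)=a)$. If the average of $h_j$ over $j$ is at most $3/4$, the round has regret at least $\varepsilon/8$.

Each observation of arm $a$ at $e_j$ contributes at most $\varepsilon^2$ to the relative entropy between $P_0$ and $P_a$, in either direction. Let $O_j$ count the observations at $e_j$. Then $\mathbb E_0O_j\le2\mathbb EO_j$, and Pinsker's and Jensen's inequalities give
$$h_j\le\tfrac12+\sqrt{\varepsilon^2\mathbb EO_j/K}.$$
So either $\mathbb EO>Kd/(16\varepsilon^2)$, or the regret is at least $\varepsilon T/8$. Taking $\varepsilon=\min\{1/2,(cKd/T)^{1/3}\}$ gives
$$R_T\gtrsim\min\{T,(cKd)^{1/3}T^{2/3}\}.\tag{10}$$

Data processing and convexity also give $\mathrm{kl}(h_j,1/K)\le\varepsilon^2T/d$, where $\mathrm{kl}$ is the binary relative entropy. For every $K\ge2$ we have $\mathrm{kl}(3/4,1/K)\ge(\ln K)/6$. Taking $\varepsilon=\min\{1/2,\sqrt{d\ln K/(6T)}\}$ gives
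$$R_T\gtrsim\min\{T,\sqrt{dLT}\}.\tag{11}$$

These bounds prove (a) when $m$ is below any fixed constant. From now on, $k=\lfloor m\rfloor$ exceeds a large absolute constant.

### D.2. A code that is hard to tell from decoys

Let $\mathcal V=\{\pm k^{-1/2}\}^k$ and $\varepsilon\le1/2$. Put
$$N=\lceil e^{k/400}\rceil,\qquad n=\Big\lfloor\Big(\frac{\ln N}{20\varepsilon}\Big)^2\Big\rfloor .$$
Then $K\ge2N$ and $k^2/\varepsilon^2\lesssim n\le k^2/\varepsilon^2$.

A *transcript* $\tau$ is a sequence of at most $n$ pairs $(z_s,y_s)\in\mathcal V\times\{\pm1\}$. For $\|\sigma\|\le1$, its likelihood relative to fair signs is
$$\mathcal L_\tau(\sigma)=\prod_s\big(1-\varepsilon y_s\langle z_s,\sigma\rangle\big).$$
The negative logarithm of each factor is convex in $\sigma$, with gradient of norm at most $2\varepsilon$. Let $\sigma_s$ be the online gradient descent iterates for these losses, and put $\mathcal L_\tau^\circ=\prod_s(1-\varepsilon y_s\langle z_s,\sigma_s\rangle)$. The regret bound of Appendix A gives
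$$\max_{\|\sigma\|\le1}\mathcal L_\tau(\sigma)\le e^{2\varepsilon\sqrt n}\mathcal L_\tau^\circ\le N^{1/10}\mathcal L_\tau^\circ.\tag{12}$$

**Lemma D.1.** *There are points $x_1,\dots,x_N\in\mathcal V$ that span $\mathbb R^k$, satisfy $|\langle x_i,x_{i'}\rangle|\le1/8$ for $i\ne i'$, and have the following property. The set*
$$\mathcal V_0=\{\sigma\in\mathcal V:\ |\langle\sigma,x_i\rangle|\le1/8\text{ for all }i\}$$
*is nonempty, and every transcript satisfies*
$$\frac1N\sum_i\mathcal L_\tau(x_i)\le2\operatorname*{avg}_{\sigma\in\mathcal V_0}\mathcal L_\tau(\sigma)+4N^{-1/5}\mathcal L_\tau^\circ.\tag{13}$$

*Proof.* Draw the $x_i$ independently and uniformly. By Hoeffding's inequality, a given inner product exceeds $1/8$ in magnitude with probability at most $2e^{-k/128}$. So the pairwise condition holds with probability tending to one. For any code, $\mathcal V_0$ omits a fraction at most $2Ne^{-k/128}\le1/N$ of $\mathcal V$.

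Let $r=\lceil\sqrt k\rceil$. The sets $\{P>y\}$, where $P$ is a polynomial of degree at most $r$, have VC dimension at most $(k+1)^r=N^{o(1)}$. By the VC inequality, with probability tending to one, each such set has frequency in the code within $N^{-1/3}$ of its uniform measure. Fix a code with both properties. It spans $\mathbb R^k$, because $\{\langle w,\sigma\rangle^2>0\}$ has measure at least $1/2$ for every $w\ne0$.

For a transcript $\tau$, let $P$ be the Taylor polynomial of degree $r$ of $\ln\mathcal L_\tau$ at zero. On $\mathcal V$, its error is at most
$$n\varepsilon^{r+1}\le k^22^{1-r}\le(\ln2)/2.$$
Integrate the frequency bound over the superlevel sets of $e^P$, and use that $e^P$ and $\mathcal L_\tau$ agree within a factor $\sqrt2$. This gives
$$\frac1N\sum_i\mathcal L_\tau(x_i)\le2\operatorname*{avg}_{\mathcal V}\mathcal L_\tau+2N^{-1/3}\max_{\mathcal V}\mathcal L_\tau\le2\operatorname*{avg}_{\mathcal V_0}\mathcal L_\tau+4N^{-1/3}\max_{\mathcal V}\mathcal L_\tau .$$
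Now apply (12). ∎

### D.3. The factor $\min\{d,\log K\}$

*The instance.* Take $J=\lfloor d/k\rfloor$ blocks of $k$ coordinates. A context is a uniform codeword placed in a uniform block. Leftover coordinates carry independent random signs and zero parameters, and we regard them as part of the learner's randomness. Then $\Sigma\succ0$. Rescaling contexts and parameters restores $\|X\|\le1$ without changing the losses.

Independently for each arm $a$ and block $j$, draw a vector $\sigma$ as follows. For each $i\in[N]$, with probability $1/K$ the pair $(a,j)$ has *type $i$*, and $\sigma=x_i$. With the remaining probability, at least $1/2$, the pair is a *decoy*, and $\sigma$ is uniform on $\mathcal V_0$.

In each round, block $j$ of $\theta_{t,a}$ equals $\pm\sqrt k\,e_l$. Here $l$ is uniform on $[k]$, and the sign has mean $-\varepsilon\sqrt k\,\sigma_l$. The loss at a codeword $x$ is then a sign with mean $-\varepsilon\langle x,\sigma\rangle$. So at $x_i$, an arm of type $i$ has mean $-\varepsilon$, and every other arm has mean in $[-\varepsilon/8,\varepsilon/8]$.

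*One arm.* Fix $t$, $j$ and $a$. Let $P_{a,i}$ and $P_{a,0}$ denote probability given that $(a,j)$ has type $i$ or is a decoy. Let $E_a$ be the event that at least one of the following holds:

- arm $a$ was observed at least $n$ times in block $j$ before round $t$;
- $\pi_t$ assigns arm $a$ to more than $\sqrt N$ codewords of block $j$.

Condition on the past contexts, the learner's randomness, and the parameter sequences of all other pairs. The interaction before round $t$ is then a decision tree in the observations of $(a,j)$. Cut this tree at depth $n$.

Under $\sigma$, a leaf $\tau$ has probability $2^{-|\tau|}\mathcal L_\tau(\sigma)$. The weights $2^{-|\tau|}\mathcal L^\circ_\tau$ also sum to one, because $\sigma_s$ depends only on earlier observations. The event $E_a$ is a union of leaves, and each leaf outside it determines $\pi_t$. Apply (13) on $E_a$ and (12) on its complement, and then remove the conditioning:
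$$\frac1N\sum_iP_{a,i}(\pi_t(x_i)=a)\le2P_{a,0}(E_a)+4N^{-1/5}+N^{1/10}\frac{\sqrt N}N\le4\,\mathbb P(E_a)+5N^{-1/5}.$$

*All arms.* Let $O_j$ count the observations in block $j$. Then $\sum_a\mathbb P(E_a)\le\mathbb EO_j/n+\sqrt N$. Multiply the last display by the prior weight $1/K$, sum over $a$, and average over $j$. The probability that the played arm has the type of the current context is at most
$$\frac{4\,\mathbb EO}{JKn}+\frac{4\sqrt N}K+5N^{-1/5}.$$

If $\mathbb EO\le JKn/40$, this is at most $1/5$. The learner's mean loss is then at least $-(1/8+1/5)\varepsilon$. An arm of the right type exists with probability at least $1-1/e$, so the optimal mean loss is at most
$$-(1-1/e)\varepsilon+\varepsilon/(8e)\le-0.58\varepsilon.$$
Each round therefore has regret at least $\varepsilon/4$. Since $Jk\ge d/2$,
$$R_T\ge\min\{cJKn/40,\ \varepsilon T/4\}\gtrsim\min\{cKdm/\varepsilon^2,\ \varepsilon T\}.$$
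Take $\varepsilon=\min\{1/2,(cKdm/T)^{1/3}\}$. Together with (11), this proves (a). ∎

### D.4. Margin conditions

Let $\varepsilon=(cK/T)^{1/(3+\alpha)}\le1/8$ and $X=(1,s)/2$. The variable $s$ equals $\varepsilon$ with probability $\varepsilon^\alpha/2$, and is otherwise uniform on $\{1/2,1\}$. For $\alpha=1$ we may instead take $s$ uniform on $[0,1]$. In both cases $\lambda\gtrsim1$ and $\mathbb P(\varepsilon/2\le s\le\varepsilon)=\varepsilon^\alpha/2$.

Losses are independent signs. In instance $0$, arm $1$ has mean $0$ and the other arms have mean $s/2$. In instance $a\ge2$, the mean of arm $a$ is changed to $s/2-\varepsilon$. The gap is $s/2$ in instance $0$ and $|s/2-\varepsilon|$ in instance $a$. So $F(u)\le(8u)^\alpha$ in every instance.

If $\mathbb E_0O\ge(K-1)/(4\varepsilon^2)$, the cost in instance $0$ is $\gtrsim cK/\varepsilon^2$. Otherwise, some arm $a\ge2$ is observed at most $1/(4\varepsilon^2)$ times in expectation. Each such observation contributes at most $4\varepsilon^2/3$ to the relative entropy. The histories under instances $0$ and $a$ are then within total variation $1/2$.

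When $s\in[\varepsilon/2,\varepsilon]$, avoiding arm $1$ costs at least $\varepsilon/4$ in instance $0$, and playing it costs at least $\varepsilon/2$ in instance $a$. The two regrets therefore sum to at least $T\varepsilon^{1+\alpha}/16$. Both alternatives give (b). ∎

The same argument applies with $d=1$ and $X=1$. Give arm $1$ mean $0$ and the other arms mean $\Delta\le1/2$, and change one of the latter to $-\Delta$ in the alternative. Every instance has gap $\Delta$, and some instance has $R_T\gtrsim\min\{cK/\Delta^2,T\Delta\}$. Taking $T=\lceil cK/\Delta^3\rceil$ and $\Delta\to0$ rules out the dependence $\sqrt{K\log K}$ mentioned in Section 4.
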